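# Minimax Adversarial Training Beats the Square-root Law for In-context Suffix Attacks: Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) on short adversarial suffixes can protect a model against longer ones. Fu, Ding, Zhang and Wang studied this effect for linear transformers doing in-context linear regression, and showed that training length $\Theta(\sqrt M)$ suffices for attack length $\Theta(M)$. Their theorem concerns a quadratic surrogate of the AT loss, and its bound always exceeds the risk of predicting zero. This paper analyzes the minimax loss itself. We prove that gradient flow converges to a global minimizer. We then bound the robust risk of that minimizer from above and below, with universal constants, for every covariance, perturbation radius, training length and longer attack length. The upper bound replaces the earlier leading term by the optimal robust risk and discards all covariance eigenvalues below a cutoff. For an explicit family of covariances, **minimax AT is order-optimal at a constant training length, while surrogate AT needs length $\Omega(\sqrt M)$**. We also determine the exact length beyond which the trained model predicts zero and is optimal against every longer attack.

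## 1 Introduction

Large language models (LLMs) can be jailbroken by appending an optimized suffix to a harmful instruction [16]. AT [12] counters this by training on attacked prompts. Longer suffixes cost more to synthesize, so one would like to train on short ones.

Fu et al. [7] modeled this problem through in-context learning (ICL). A linear transformer reads $N$ clean examples in $\mathbb R^d$, followed by $M$ perturbed ones. With suffix length $M_{\rm train}$ in training and $M_{\rm test}$ in testing, they bounded the robust risk by
$$O(d)+O(d^2/N)+O\big(N^2M_{\rm test}^2/M_{\rm train}^4\big).\tag{1}$$
The last term gives the square-root law. However, their model is trained on an upper bound for the minimax loss, and no lower bound accompanies (1). This leaves a question: ***What training length does minimax AT itself need against a given attack length?***

Our main finding is: **The square-root law is tight for the surrogate loss, but minimax AT can be optimal at a training length that does not depend on the attack length.**

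Three theorems support this finding. Theorem 1 shows that gradient flow on the nonsmooth minimax loss reaches a global minimizer. Theorem 2, our main result, bounds its robust risk from both sides. If the spectrum has a gap, the model is order-optimal throughout the gap, and its risk can be smaller than that of surrogate AT by an unbounded factor (Corollaries 2 and 3). Theorem 3 identifies the critical length at which the model becomes the zero predictor.

## 2 Related works

**ICL theory.** Zhang, Frei and Bartlett [15] proved that gradient flow converges for linear self-attention on clean regression tasks. We use their initialization, their conservation law and their strategy of proving a Polyak–Łojasiewicz inequality. Ahn et al. [1] and Mahankali et al. [11] characterized global minimizers of the clean loss. Proposition 1(b) adapts their reduction to the robust loss.

**Adversarial ICL.** Anwar et al. [2] showed that one unbounded perturbation can hijack a linear transformer. The bounded suffix attack is due to Fu et al. [7], the closest earlier work. Fu and Wang [8] extended that analysis to AT in an embedding space, again through a surrogate loss and an upper bound. Kumano [10] proved robust optimality for in-context classification, with clean demonstrations and a perturbed query. To our knowledge, the minimax problem posed in [7] has not been analyzed directly.

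**AT in linear regression.** For ordinary linear predictors the inner maximization has a well-known closed form [9, 13, 14]. Xing et al. [14] showed that the robust optimum is a ridge solution with an implicit parameter. It vanishes above a threshold radius [13, 14], and Theorem 3(a) is an in-context analogue of this fact. Dohmatob and Scetbon [6] showed that a quadratic proxy approximates the robust risk within constants, as in Proposition 1(c).

Such an approximation controls the minimizer only at the attack strength used in training. Corollary 3 shows that two losses within a constant factor of each other can have minimizers that behave very differently under stronger attacks. In our setting the residual is also non-Gaussian and depends on the same labels as the attack, so the ridge formula of [14] does not apply.

## 3 Preliminaries

We use the setting of [7].

**In-context linear regression.** Let $N\ge1$, $M\ge0$ and $n=N+M$. Draw $w\sim\mathcal N(0,I_d)$ and $x_1,\dots,x_n,x_q\sim\mathcal N(0,\Lambda)$ independently, where $\Lambda\succ0$. The labels are $y_i=w^\top x_i$ and $y_q=w^\top x_q$. After a rotation, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Put $T=\operatorname{Tr}\Lambda$.

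**Suffix attacks.** Fix $\epsilon>0$. The attacker chooses $\delta_{N+1},\dots,\delta_n$ with $\|\delta_i\|_2\le\epsilon$, and the model receives
$$E=\begin{pmatrix}x_1&\cdots&x_N&x_{N+1}+\delta_{N+1}&\cdots&x_n+\delta_n&x_q\\ y_1&\cdots&y_N&y_{N+1}&\cdots&y_n&0\end{pmatrix}.$$

**Linear self-attention.** The parameter $\theta=(W^V,W^{KQ})$ consists of two square matrices, each split into blocks of sizes $d$ and $1$. The prediction is
$$\hat y_\theta(E)=\begin{pmatrix}(w^V_{21})^\top&w^V_{22}\end{pmatrix}\frac{EE^\top}{n}\begin{pmatrix}W^{KQ}_{11}\\(w^{KQ}_{21})^\top\end{pmatrix}x_q.$$
We call $\theta$ a *block parameter* if all its blocks other than $w^V_{22}$ and $W^{KQ}_{11}$ vanish. Its *effective matrix* is $A=w^V_{22}W^{KQ}_{11}$.

**Other notations.** For a random variable, $\|Z\|=(\mathbb EZ^2)^{1/2}$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Define
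$$\eta_M=\frac{\epsilon M}{N+M},\qquad b_M=\eta_M\sqrt T,\qquad g_j(M)=\lambda_j^2+\frac{\lambda_j(\lambda_j+T)}{N+M}.$$
In the notation of [7], $b_M^2=\epsilon^2\psi(M)$, and the $g_j(M)$ are the eigenvalues of $\Gamma(M)\Lambda$. The subscripts "train" and "test" stand for $M_{\rm train}$ and $M_{\rm test}$. Throughout, $M_{\rm train}\ge1$.

## 4 Theoretical evidence

### 4.1 Problem definition for minimax AT

The robust risk and its optimal value are
$$\mathcal R(\theta,M)=\mathbb E\max_{\|\delta_i\|_2\le\epsilon}\tfrac12\big(\hat y_\theta(E)-y_q\big)^2,\qquad \mathrm{OPT}(M)=\inf_\theta\mathcal R(\theta,M).$$
The zero predictor has risk $T/2$ for every $M$.

*Minimax AT* is the flow $\dot\theta\in-\partial_\theta\mathcal R(\theta,M_{\rm train})$ on all parameters, where $\partial$ is the Clarke subdifferential. It starts from the initialization of [7, 15].

**Assumption 1.** $\theta(0)$ is a block parameter with $w^V_{22}=\sigma>0$ and $W^{KQ}_{11}=\sigma\Theta\Theta^\top$, where $\|\Theta\Theta^\top\|_F=1$.

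### 4.2 Bridging minimax AT and surrogate AT

For $A\in\mathbb R^{d\times d}$, define
$$\hat w=\frac1n\sum_{i=1}^ny_ix_i,\qquad f_A=\hat w^\top Ax_q,\qquad e_A=f_A-y_q,$$
$$s=\frac\epsilon n\sum_{i>N}|y_i|,\qquad\rho_A=\|Ax_q\|_2,\qquad P(A)=\|\rho_A\|=\|A\Lambda^{1/2}\|_F.$$
Here $e_A$ is the error without an attack, and $P(A)$ measures sensitivity to the attack. Set
$$F_M(A)=\tfrac12\mathbb E\big(|e_A|+s\rho_A\big)^2,\qquad Q_M(A)=\|e_A\|^2+b_M^2P(A)^2.$$

On block parameters, the surrogate loss of [7] equals $2Q_M$. The minimizer and minimum of $Q_M$ are
$$\tilde A(M)=\operatorname{diag}\Big(\frac{\lambda_j}{g_j(M)+b_M^2}\Big),\qquad Q^*_M=\sum_j\lambda_j\Big(1-\frac{\lambda_j^2}{g_j(M)+b_M^2}\Big).\tag{2}$$
Surrogate AT converges to a block parameter $\tilde\theta(M)$ with effective matrix $\tilde A(M)$ [7, Theorem 1]. The next proposition relates the two losses (see Appendix A.2 for the proof).

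**Proposition 1 (Exact form of the minimax loss).**

(a) A block parameter with effective matrix $A$ has $\mathcal R(\theta,M)=F_M(A)$.

(b) Every $\theta$ satisfies $\mathcal R(\theta,M)\ge F_M\big(w^V_{22}W^{KQ}_{11}+w^V_{21}(w^{KQ}_{21})^\top\big)$.

(c) $Q_M/\pi\le F_M\le Q_M$.

(d) $F_M$ is strongly convex, and its unique minimizer $A_*(M)$ is diagonal.

In particular, $\mathrm{OPT}(M)=F_M(A_*(M))\in[Q_M^*/\pi,\,Q_M^*]$.

### 4.3 Training dynamics of minimax AT

The function $F_M$ has a kink at the origin, and $\theta=0$ is always stationary. We show that the flow approaches this point only when it is optimal (see Appendix A.3 for the proof).

**Theorem 1 (Minimax AT dynamics).** There is $\sigma_0=\sigma_0(\Lambda,N,M_{\rm train},\epsilon)>0$ with the following property. Under Assumption 1 with $\sigma<\sigma_0$, the flow has a unique solution. It converges to a block parameter $\theta_*(M_{\rm train})$ with effective matrix $A_*(M_{\rm train})$, which minimizes $\mathcal R(\cdot,M_{\rm train})$ over all parameters.

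If $A_*\ne0$, the convergence is exponential. If $A_*=0$, every $\sigma>0$ is allowed and $\|A(t)\|_F=O(1/t)$.

### 4.4 Robust generalization bounds

The proofs for this section are in Appendix A.4. Write $b=b_{\rm train}$, $g_j=g_j(M_{\rm train})$, and
$$\mathcal R_*=\mathcal R(\theta_*(M_{\rm train}),M_{\rm test}),\qquad\tilde{\mathcal R}=\mathcal R(\tilde\theta(M_{\rm train}),M_{\rm test}),\qquad\omega=\frac{N+M_{\rm train}}{N+M_{\rm test}}.$$
In this notation, the main theorem of Fu et al. [7, Theorem 2] reads
$$\tilde{\mathcal R}\le2T+2\sum_{j=1}^d\frac{\lambda_j^3\,\big(g_j(M_{\rm test})+b_{\rm test}^2\big)}{(g_j+b^2)^2}.\tag{3}$$

Our bounds use one spectral function. For $0<\zeta<\sqrt{\operatorname{Tr}\Lambda^3}$, there is a unique $\mu>0$ with $\mu^2\sum_j\lambda_j^3/(g_j+\mu)^2=\zeta^2$, because the left side increases from $0$ to $\operatorname{Tr}\Lambda^3$. With this $\mu$, put
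$$S(\zeta)=\sum_j\frac{\lambda_j^3}{(g_j+\mu)^2}.$$
For $\zeta\ge\sqrt{\operatorname{Tr}\Lambda^3}$, put $S(\zeta)=0$. The function $S$ is nonincreasing.

**Theorem 2 (Minimax AT robust generalization bounds).** There are universal constants $c,C>0$ such that the following holds for all $d,N,\Lambda,\epsilon$ and all $M_{\rm test}\ge M_{\rm train}$. With $z=b\sqrt{Q^*_{\rm train}}$,
$$c\Big[\omega Q^*_{\rm train}+b_{\rm test}^2S(6z)\Big]\ \le\ \mathcal R_*\ \le\ 2Q^*_{\rm train}+Cb_{\rm test}^2S(cz).\tag{4}$$
Moreover,
$$\mathcal R_*\le2Q^*_{\rm train}+Cb_{\rm test}^2\sum_{j:\ \lambda_j\ge cb}\frac{\lambda_j^3}{(g_j+b^2)^2}.\tag{5}$$
If instead $0\le M_{\rm test}\le M_{\rm train}$, then $\mathcal R_*\le\pi\omega Q^*_{\rm train}$.

When $M_{\rm test}=O(N)$, the two sides of (4) differ only by constant factors outside and inside $S$. Up to the constant $C$, bound (5) improves (3) term by term. It replaces $T$ by $Q^*_{\rm train}\asymp\mathrm{OPT}(M_{\rm train})$, removes $g_j(M_{\rm test})$, and omits every eigenvalue below $cb$. The last improvement is impossible for surrogate AT.

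**Proposition 2 (Exact order for surrogate AT).** For $M_{\rm train}\le M_{\rm test}=O(N)$,
$$\tilde{\mathcal R}=\Theta\Big(Q^*_{\rm train}+b_{\rm test}^2\sum_{j=1}^d\frac{\lambda_j^3}{(g_j+b^2)^2}\Big).$$
In particular, $\mathcal R_*=O(\tilde{\mathcal R})$ for every covariance.

We next specialize to the regime in which (1) was proved.

**Assumption 2.** $M_{\rm train},M_{\rm test}=O(N)$, $\epsilon=\Theta(\sqrt d)$ and $\|\Lambda\|_2=O(1)$.

**Corollary 1.** Under Assumption 2,
$$\mathcal R_*\le O\big(\mathrm{OPT}(M_{\rm train})\big)+O\Big(\frac{N^2M_{\rm test}^2}{d\,M_{\rm train}^4}\Big),\qquad\text{where }\mathrm{OPT}(M_{\rm train})\le T/2=O(d).$$

Compared with (1), the term $d^2/N$ is gone and the last term is smaller by a factor $d$. This corollary does not use the cutoff in (5). The next two do.

**Corollary 2 (Optimality across a spectral gap).** Let $M_{\rm train}\le M_{\rm test}=O(N)$, and let $c$ be as in Theorem 2. If $\Lambda$ has no eigenvalue in $[cb_{\rm train},b_{\rm test}]$, then $\mathcal R_*=O(\mathrm{OPT}(M_{\rm test}))$.

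**Corollary 3 (Constant length versus square-root length).** Let $d$ be even, $\epsilon=\sqrt d$ and $\alpha=d/N\le1$. Suppose half the eigenvalues of $\Lambda$ equal $1$ and half equal $\alpha$. There is a universal integer $M_0$ such that, for $M_0\le M_{\rm train}\le M_{\rm test}\le1/\alpha$,
$$\mathcal R_*\asymp\mathrm{OPT}(M_{\rm test})\asymp d\alpha\big(1+\alpha M_{\rm test}^2\big),\qquad\tilde{\mathcal R}\asymp d\alpha\Big(1+\alpha M_{\rm test}^2+\frac{M_{\rm test}^2}{M_{\rm train}^4}\Big).$$

This family satisfies Assumption 2. For $M_{\rm test}\le\alpha^{-1/2}$, surrogate AT is order-optimal exactly when $M_{\rm train}=\Omega(\sqrt{M_{\rm test}})$. Minimax AT is already order-optimal at $M_{\rm train}=M_0$.

**Remark 1.** This gain does not come from predicting zero. Take $M_{\rm train}=M_0$ and $M_{\rm test}\asymp\alpha^{-3/4}$, and let $\alpha\to0$. Minimax AT, the zero predictor and surrogate AT then have risks of order $d\sqrt\alpha$, $d$ and $d/\sqrt\alpha$, respectively.

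### 4.5 The critical training length

By (4), the dependence on $M_{\rm test}$ drops out of the upper bound once $z$ is large. The transition can be located exactly (see Appendix A.5 for the proof). Define
$$p(B)=\mathbb E\big[|y_1|\,|y_q|\,\rho_B\big],\qquad\eta_c=\max_{B\ne0}\frac{\operatorname{Tr}(\Lambda^2B)}{p(B)},\qquad M_c=\frac{N\eta_c}{\epsilon-\eta_c},$$
with $M_c=\infty$ if $\epsilon\le\eta_c$. The number $\eta_c$ depends only on $\Lambda$.

**Theorem 3 (Critical length).**

(a) $A_*(M)=0$ if and only if $M\ge M_c$. Hence $\mathcal R_*=\mathrm{OPT}(M_{\rm test})=T/2$ whenever $M_{\rm train},M_{\rm test}\ge M_c$.

(b) We have
$$\Big(\frac\pi2\Big)^{1/2}\frac{\sqrt{\operatorname{Tr}\Lambda^3}}T\le\eta_c\le\Big(\frac\pi2\Big)^{3/2}\frac{\sqrt{\operatorname{Tr}\Lambda^3}}T.$$
For $\Lambda=I_d$, exactly $\eta_c=\frac{\pi}{2d}\mathbb E\|x_q\|_2$.

(c) Suppose Assumption 2 holds, $T=\Theta(d)$, and $d$ is large. Then $M_c=\Theta(N/d)$. If $M_{\rm train}\le(1-\delta)M_c$ with $\delta\in(0,1)$, then
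$$\mathcal R_*=\Omega\big(\delta^2d\,M_{\rm test}^2/M_c^2\big).$$

In the setting of (c), suppose $M_c\to\infty$ and $M_{\rm test}/M_c\to\infty$. The training length needed for risk $O(d)$ is then $(1+o(1))M_c$. For $\Lambda=I_d$ and $\epsilon=\sqrt d$ with $d\to\infty$, this is $(1+o(1))\pi N/(2d)$. Above $M_c$ the trained model predicts zero, and no parameter of this architecture does better at those lengths.

## 5 Conclusion

We analyzed minimax AT against in-context suffix attacks without a surrogate. Small covariance eigenvalues force a square-root law on surrogate AT, but they drop out of the attack-dependent term for minimax AT. A fixed training length can therefore be optimal over a range of attack lengths whose size is unbounded. These results concern one linear attention layer trained on the population loss, and the constants in Theorem 2 are not optimized. We ran no experiments, and whether a similar cutoff occurs in LLMs remains open.

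## A Proofs

We omit $M$ when it is fixed. Write $r_A=|e_A|+s\rho_A$ and $\chi_A=\operatorname{sign}e_A$. Since $e_A$ is a nonzero polynomial in the Gaussian data, $\chi_A=\pm1$ almost surely. For $A=\operatorname{diag}(a_j)$ and $J\subseteq\{1,\dots,d\}$, the matrix $A_J$ keeps the entries in $J$ and sets the others to zero.

### A.1 Technical lemmas

**Lemma A.1 (Moments).** For every $A$,
$$\|f_A\|^2=\sum_{j,k}g_j\lambda_kA_{jk}^2,\qquad\mathbb E[f_Ay_q]=\operatorname{Tr}(\Lambda^2A),\qquad\|y_q\|^2=T,$$
$$\sqrt{2/\pi}\,bP(A)\le\|s\rho_A\|\le bP(A),\qquad\big(\mathbb E(s\rho_A)^4\big)^{1/4}\le3bP(A).$$

*Proof.* The Gaussian identity $\mathbb E(x_1x_1^\top)^2=2\Lambda^2+T\Lambda$ gives $\mathbb E\hat w\hat w^\top=\operatorname{diag}(g_j)$. Also $\mathbb E\hat ww^\top=\Lambda$. This proves the first line.

The variables $s$ and $\rho_A$ are independent. Minkowski's inequality gives $\|s\|\le b$. Since $\mathbb E[s\mid w]=\eta\sqrt{2w^\top\Lambda w/\pi}$, we have $\|s\|\ge\sqrt{2/\pi}\,b$. The last bound follows from Minkowski's inequality, $\mathbb Ey_1^4\le9T^2$ and $\mathbb E\rho_A^4\le3P(A)^4$. ∎

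The first line implies (2). For diagonal $A$ and $D$ it also gives
$$\|e_A\|^2=\sum_j\lambda_j\Big[(1-\lambda_ja_j)^2+a_j^2\frac{\lambda_j(\lambda_j+T)}n\Big],\qquad\mathbb E[e_Af_D]=\sum_j\lambda_jD_{jj}(g_ja_j-\lambda_j).\tag{A.1}$$

**Lemma A.2 (Directional derivatives).** The function $F$ is convex, and
$$F'(A;D)=\mathbb E[e_Af_D]+\mathbb E[\chi_As\rho_Af_D]+\mathbb E[r_As\rho'],\tag{A.2}$$
where $\rho'=\langle Ax_q,Dx_q\rangle/\rho_A$ if $A\neq0$, and $\rho'=\rho_D$ if $A=0$. In both cases $|\rho'|\le\rho_D$. In particular,
$$F'(0;D)=\eta\,p(D)-\operatorname{Tr}(\Lambda^2D).\tag{A.3}$$

*Proof.* For each realization, $r_A$ is convex and nonnegative in $A$, so $r_A^2/2$ is convex. Almost surely its directional derivative is $r_A(\chi_Af_D+s\rho')$, and $r_A\chi_A=e_A+\chi_As\rho_A$. The difference quotients are dominated by a polynomial in the data, so we may take expectations. ∎

**Lemma A.3 (Carbery–Wright [4, Theorem 8]).** If $Z$ is a nonzero real polynomial of degree at most $4$ in a nondegenerate Gaussian vector, then $\Pr(|Z|\le t\|Z\|)\le Ct^{1/4}$ for all $t>0$.

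**Lemma A.4.** There is a universal $c_0>0$ such that, for all $A\ne0$ and all $D$,
$$\mathbb E\big[r_As\rho_D^2/\rho_A\big]\ge c_0\|r_A\|\,b\,P(D)^2/P(A).$$

*Proof.* We may assume $D\neq0$ and $M\ge1$. If $s\le tb$, at least half the suffix labels satisfy $|y_i|\le2t\sqrt T$. By Markov's inequality and Lemma A.3, this has probability at most $2C(2t)^{1/4}$.

Apply Lemma A.3 also to $e_A$, $\rho_A^2$ and $\rho_D^2$, and note that $\Pr(\rho_A>2P(A))\le1/4$. For a small universal $t\in(0,1)$, with probability at least $1/2$,
$$|e_A|\ge t\|e_A\|,\quad s\ge tb,\quad tP(A)\le\rho_A\le2P(A),\quad\rho_D\ge tP(D).$$
On this event $r_A\ge t^2(\|e_A\|+bP(A))\ge t^2\|r_A\|$. Take $c_0=t^5/4$. ∎

### A.2 Proof of Proposition 1

**(a)** The attacked error is $e_A+\frac1n\sum_{i>N}y_i\delta_i^\top Ax_q$. The second term ranges over $[-s\rho_A,s\rho_A]$, so the largest absolute error is $r_A$.

**(b)** Let $\theta'$ be $\theta$ with all off-diagonal blocks negated. Negating the label row of $E$ turns $\hat y_\theta(E)$ into $-\hat y_{\theta'}(E)$. The substitution $w\mapsto-w$ preserves the distribution and negates all labels, including $y_q$. Hence
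$$\mathcal R(\theta',M)=\mathcal R(\theta,M).\tag{A.4}$$
Expanding the prediction, with $\delta_i=0$ for $i\le N$, gives
$$\frac{\hat y_\theta(E)+\hat y_{\theta'}(E)}2=\frac1n\sum_iy_i(x_i+\delta_i)^\top\big(w^V_{22}W^{KQ}_{11}+w^V_{21}(w^{KQ}_{21})^\top\big)x_q.$$
The robust risk is convex in the prediction function, so (b) follows from (a).

**(c)** Combine $e_A^2+s^2\rho_A^2\le r_A^2\le2(e_A^2+s^2\rho_A^2)$ with Lemma A.1.

**(d)** Let $u=Ax_q/\rho_A$, with $u=0$ if $A=0$. Put $\xi=f_D+\chi_As\langle u,Dx_q\rangle$. Then
$$r_{A\pm D}\ge\big|e_{A\pm D}+\chi_As\langle u,(A\pm D)x_q\rangle\big|=|\chi_Ar_A\pm\xi|,$$
so $F(A+D)+F(A-D)-2F(A)\ge\mathbb E\xi^2$. Now $|\xi|\ge\big||f_D|-s|\langle u,Dx_q\rangle|\big|$. Conditioning on $x_q$ gives $\mathbb E\xi^2\ge m_0P(D)^2$, where
$$m_0=\min_{\|v\|_2=1,\ 0\le t\le1}\mathbb E\big(|\hat w^\top v|-ts\big)^2.$$
Given $w\ne0$ and the suffix, $s$ is fixed, while $\hat w^\top v$ is a nonconstant polynomial in $x_1,\dots,x_N$ and has no atoms. Each expectation above is therefore positive, and $m_0>0$ by compactness. Thus $F$ is $m$-strongly convex with $m=m_0\min_j\lambda_j$.

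Finally, $F(UAU)=F(A)$ for every diagonal sign matrix $U$. Uniqueness forces $A_*$ to be diagonal. ∎

### A.3 Proof of Theorem 1

We first reduce the flow to block parameters, and then treat the cases $A_*=0$ and $A_*\ne0$.

**Step 1: The flow is unique and stays in block form.** The loss $\mathcal L=\mathcal R(\cdot,M_{\rm train})$ is a finite convex function composed with the bilinear map $\theta\mapsto W^V\otimes W^{KQ}$. On each ball it therefore becomes convex after adding a multiple of $\|\theta\|_F^2$. For such a function the subgradient flow has a unique local solution, and $\frac d{dt}\mathcal L=-\|\dot\theta\|_F^2$ almost everywhere [3, Chapter III]. Since $\mathcal L\ge0$, we get $\|\theta(t)-\theta(0)\|_F^2\le t\mathcal L(\theta(0))$, so the solution is global.

The isometry $\theta\mapsto\theta'$ preserves $\mathcal L$ by (A.4) and fixes $\theta(0)$. By uniqueness it fixes $\theta(t)$. The blocks $W^V_{11}$ and $w^{KQ}_{22}$ do not enter the loss and stay zero.

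Write $v=w^V_{22}$, $W=W^{KQ}_{11}$ and $A=vW$. The chain rule [5, Theorem 2.3.10] gives, for almost every $t$,
$$\dot W=-vG,\qquad\dot v=-\langle W,G\rangle,\qquad G\in\partial F(A).$$
Hence $v^2-\|W\|_F^2$ is conserved and equals zero. Then $|\dot v|\le|v|\|G\|_F$ with $G$ locally bounded, so $v$ stays positive. Also $\|A\|_F=v^2$.

**Step 2: The case $A_*=0$.** Strong convexity gives $\frac d{dt}v^2=-2\langle A,G\rangle\le-2mv^4$. Thus $\|A(t)\|_F\le1/(2mt)$ and $\theta(t)\to0$.

**Step 3: If $A_*\ne0$, then $v$ is bounded below.** By convexity, $F'(0;A_*)\le F(A_*)-F(0)<0$. Replacing the diagonal entries of $A_*$ by their absolute values leaves $p$ unchanged, so it does not increase (A.3). Adding a small multiple of $I_d$ and scaling down, we obtain $B\succ0$ with $F(B)<F(0)$.

Set $\sigma_0^2=3\lambda_{\min}(B)$ and $\Phi=\langle W,B\rangle-v^3/3$. Since $\operatorname{Tr}(\Theta\Theta^\top)\ge1$,
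$$\Phi(0)\ge\sigma\lambda_{\min}(B)-\sigma^3/3>0,\qquad\dot\Phi=v\langle G,A-B\rangle\ge v\big(F(A)-F(B)\big).$$
As long as $F(A)\ge F(B)$, it follows that $v\|B\|_F\ge\Phi\ge\Phi(0)$. Once $F(A)\le F(B)$, the matrix $A$ stays in this closed sublevel set, which excludes $0$. Thus $v\ge v_0>0$ for all $t$.

**Step 4: Convergence.** By strong convexity,
$$\tfrac d{dt}F(A)\le-v^2\|G\|_F^2\le-2mv_0^2\big(F(A)-F(A_*)\big).$$
So $A\to A_*$ exponentially. The factors $v=\|A\|_F^{1/2}$ and $W=A/v$ then converge exponentially as well. Proposition 1 shows that the limit is a global minimizer. ∎

### A.4 Proofs in Section 4.4

The proof of Theorem 2 has three parts.

1. We bound the middle term of (A.2) in directions that shrink a set of coordinates (Lemmas A.5 and A.6).
2. We use first-order optimality to bound $P(A_*)$ from both sides (Lemmas A.7 and A.8).
3. We transfer these bounds to the test length.

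In the four lemmas, all quantities refer to $M_{\rm train}$. For $A=\operatorname{diag}(a_j)$, write $P=P(A)$ and
$$X_J=-\mathbb E[\chi_As\rho_Af_{A_J}],\qquad H_J^2=\|f_{A_J}\|^2=\sum_{j\in J}\lambda_jg_ja_j^2,\qquad V_J=\sum_{j\in J}\lambda_j^2|a_j|.$$
The quantity $X_J$ is additive over disjoint sets, and Cauchy–Schwarz gives $X_J\le bPH_J$. We need to improve this bound. The first lemma does so on coordinates where $\hat w_j$ is mostly sampling noise.

**Lemma A.5.** Let $0<\kappa\le1/16$, and suppose $\lambda_j\le\kappa T/n$ for all $j\in I$. Then $X_I\le C\kappa^{1/128}bPH_I$.

*Proof.* Put $D=A_I$ and $B=A-D$. Since $f_D=e_A-e_B$, we have $(\chi_A-\chi_B)f_D\ge0$. Therefore
$$X_I\le\big|\mathbb E[\chi_Bs\rho_Af_D]\big|.$$
For $j\in I$ we have $\lambda_j^2\le\kappa\lambda_jT/n\le\kappa g_j$. Let $T_I=\sum_{j\in I}\lambda_j$. Split each context label as $y_i=y_i^I+y_i^\circ$, where $y_i^I=\sum_{j\in I}w_jx_{i,j}$.

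**Case 1: $T_I\ge\sqrt\kappa\,T$.** Let $\mathcal G$ be generated by $w$, $x_q$, all $y_i^I$, and all $x_{i,k}$ with $k\notin I$. Then $\chi_Bs\rho_A$ is $\mathcal G$-measurable. Put $\tau^2=\sum_{j\in I}\lambda_jw_j^2$ and $\tau_\circ^2=\sum_{k\notin I}\lambda_kw_k^2$. Gaussian conditioning gives $\mathbb E[x_{i,j}\mid\mathcal G]=\lambda_jw_jy_i^I/\tau^2$ for $j\in I$. Hence
$$\mathbb E[f_D\mid\mathcal G]=\xi\sum_{j\in I}a_j\lambda_jw_jx_{q,j},\qquad\xi=\frac{\sum_iy_iy_i^I}{n\tau^2},\qquad\mathbb E[\xi^2\mid w]=1+\frac2n+\frac{\tau_\circ^2}{n\tau^2}.$$

Let $\ell=\kappa T$. By concavity, $\log(1+2t\lambda_k)\ge(\lambda_k/\ell)\log(1+2t\ell)$ for $k\in I$. So for $j\in I$,
$$\mathbb E\frac{w_j^2}{\tau^2}=\int_0^\infty\frac{\prod_{k\in I}(1+2t\lambda_k)^{-1/2}}{1+2t\lambda_j}\,dt\le\int_0^\infty(1+2t\ell)^{-T_I/(2\ell)}dt=\frac1{T_I-2\ell}\le\frac2{\sqrt\kappa\,T}.$$
The variable $\tau_\circ^2$ has mean at most $T$ and is independent of $(w_j)_{j\in I}$. Thus
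$$\big\|\mathbb E[f_D\mid\mathcal G]\big\|^2\le\Big(3+\frac2{\sqrt\kappa}\Big)\sum_{j\in I}a_j^2\lambda_j^3\le5\sqrt\kappa\,H_I^2.$$
Cauchy–Schwarz now gives the claim.

**Case 2: $T_I<\sqrt\kappa\,T$.** Define $s^\circ,f_D^\circ,e_B^\circ,\chi_B^\circ$ by replacing each context label $y_i$ with $y_i^\circ$ and keeping $y_q$. The variable $f_D^\circ$ is linear in $(x_{i,j})_{i\le n,\,j\in I}$, while $\chi_B^\circ s^\circ\rho_A$ does not involve these entries. Hence $\mathbb E[\chi_B^\circ s^\circ\rho_Af_D^\circ]=0$.

The computations of Lemma A.1, together with (A.1), give $\|s^\circ\|\le b$ and
$$\|s-s^\circ\|\le\eta\sqrt{T_I}\le\kappa^{1/4}b,$$
$$\|f_D-f_D^\circ\|^2=\sum_{j\in I}\lambda_ja_j^2\Big(\lambda_j^2+\frac{\lambda_j(\lambda_j+T_I)}n\Big)\le3\sqrt\kappa\,H_I^2,$$
$$\|e_B-e_B^\circ\|^2=\frac{T_I}n\sum_{k\notin I}\lambda_k^2a_k^2\le\sqrt\kappa\,\|e_B\|^2.$$
If $\chi_B\ne\chi_B^\circ$, then $|e_B|\le|e_B-e_B^\circ|$. Split at the level $\kappa^{1/8}\|e_B\|$ and use Lemma A.3 and Chebyshev's inequality. This gives $\Pr(\chi_B\ne\chi_B^\circ)\le C\kappa^{1/32}+\kappa^{1/4}$.

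Finally, $\mathbb E[\chi_Bs\rho_Af_D]$ is the expectation of
$$(\chi_B-\chi_B^\circ)s\rho_Af_D+\chi_B^\circ(s-s^\circ)\rho_Af_D+\chi_B^\circ s^\circ\rho_A(f_D-f_D^\circ).$$
Apply Hölder's inequality with exponents $(4,4,2)$ to the first term and Cauchy–Schwarz to the other two. The result is at most
$$\big(6\Pr(\chi_B\ne\chi_B^\circ)^{1/4}+\kappa^{1/4}+\sqrt3\,\kappa^{1/4}\big)\,bPH_I$$
in absolute value, as required. ∎

**Lemma A.6.** For each $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta$, such that every diagonal $A$ and every $J$ satisfy
$$X_J\le bP\big(\delta H_J+C_\delta\sqrt{V_J}\big).$$

*Proof.* Choose $\kappa$ so that the factor $C\kappa^{1/128}$ in Lemma A.5 is at most $\delta/2$. Partition $J$ into
$$J_1=\{j\in J:|a_j|\sqrt{g_j}\ge2/\delta\},\qquad J_2=\{j\in J\setminus J_1:\lambda_j>\kappa T/n\},$$
and the remainder $J_3$. Lemma A.5 gives $X_{J_3}\le\frac\delta2bPH_J$.

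For $J_1$, write $e_A=e'+e''$ with $e'=\sum_{j\in J_1}(a_j\hat w_j-w_j)x_{q,j}$. Negating the query coordinates in $J_1$ preserves the distribution, negates $e'$, and fixes $e''$, $s$ and $\rho_A$. So
$$2\,\mathbb E[\chi_As\rho_Ae']=\mathbb E\big[s\rho_Ae'\big(\operatorname{sign}(e''+e')-\operatorname{sign}(e''-e')\big)\big]\ge0.$$
Since $f_{A_{J_1}}=e'+\sum_{j\in J_1}w_jx_{q,j}$, Cauchy–Schwarz gives
$$X_{J_1}\le bP\Big(\sum_{j\in J_1}\lambda_j\Big)^{1/2}\le\frac\delta2bPH_J.$$

On $J_2$ we have $g_j\le3\lambda_j^2/\kappa$ and $|a_j|\sqrt{g_j}<2/\delta$. Hence $H_{J_2}^2\le C_\delta^2V_J$ with $C_\delta^2=(2/\delta)\sqrt{3/\kappa}$, and $X_{J_2}\le bPC_\delta\sqrt{V_J}$. Add the three bounds. ∎

In the next two lemmas, $A=A_*$ and $L=\|r_A\|=\sqrt{2F(A)}$. Proposition 1(c) gives
$$bP\le2L,\qquad z\le2bL,\qquad2bL\le3z.\tag{A.5}$$
Let $K_\mu=\operatorname{diag}\big(\lambda_j/(g_j+\mu)\big)$. Then $S(\zeta)=P(K_\mu)^2$ when $\mu P(K_\mu)=\zeta$.

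**Lemma A.7.** There is a universal $c_1\in(0,1)$ such that $P(A_*)^2\le C\,S(c_1z)$.

*Proof.* We may assume $A\ne0$. Let $\zeta=c_1z$, with $c_1$ chosen below. If $\zeta<\sqrt{\operatorname{Tr}\Lambda^3}$, let $k_j$ be the entries of the corresponding $K_\mu$ and put $u_j=\mu k_j$. Otherwise put $k_j=0$ and $u_j=\lambda_j$. In both cases
$$\lambda_j=g_jk_j+u_j,\qquad\sum_j\lambda_ju_j^2\le\zeta^2,\qquad\sum_j\lambda_jk_j^2=S(\zeta).$$

Fix $\delta\in(0,1)$ with $4\delta^2\le c_0/4$, and set $\beta=\max\{2,(C_\delta/\delta)^2\}$. Let $J=\{j:|a_j|>\beta k_j\}$. Then
$$V_J=\sum_{j\in J}\lambda_j(g_jk_j+u_j)|a_j|\le H_J^2/\beta+\zeta P.\tag{A.6}$$
Optimality gives $F'(A;-A_J)\ge0$. In this direction, $\rho'=-\rho_{A_J}^2/\rho_A$. By (A.1), (A.2) and Lemma A.4,
$$H_J^2-V_J+c_0Lb\,P(A_J)^2/P\le X_J.$$
Inserting Lemma A.6 and (A.6) yields
$$\tfrac12H_J^2+c_0Lb\,P(A_J)^2/P\le\zeta P+2\delta bPH_J+C_\delta bP\sqrt{\zeta P}.$$
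Now use $2\delta bPH_J\le\frac12H_J^2+2\delta^2b^2P^2$, divide by $LbP$, and apply (A.5):
$$c_0\,P(A_J)^2/P^2\le2c_1+4\delta^2+2C_\delta\sqrt{c_1}.$$
For a small universal $c_1$ the right side is at most $c_0/2$. Therefore $P^2\le2P(A_{J^c})^2\le2\beta^2S(\zeta)$. ∎

**Lemma A.8.** $P(A_*)^2\ge S(6z)/36$.

*Proof.* We may assume $S(6z)>0$. Let $\mu P(K_\mu)=6z$. Since $K_{b^2}=\tilde A$, we have $b^2P(K_{b^2})\le z$, and so $\mu\ge b^2$.

Let $k_j$ be the entries of $K_\mu$. Put $J=\{j:a_j\le k_j/2\}$ and $D=(K_\mu)_J$. On $J$ we have $\lambda_j-g_ja_j\ge\lambda_j/2$, so (A.1) gives
$$-\mathbb E[e_Af_D]\ge\tfrac12\sum_{j\in J}\lambda_j^2k_j=\tfrac12\|f_D\|^2+\tfrac12\mu P(D)^2.$$
By $F'(A;D)\ge0$ and (A.2), the left side is at most $bP\|f_D\|+LbP(D)$. Hence $\mu P(D)^2\le b^2P^2+2LbP(D)$. With (A.5), this implies
$$P(D)\le\frac{bP}{\sqrt\mu}+\frac{2Lb}\mu\le P+\tfrac12P(K_\mu).$$
Outside $J$ we have $k_j<2a_j$, so $P(K_\mu)\le P(D)+2P$. Together these give $P(K_\mu)\le6P$. ∎

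**Proof of Theorem 2.** Let $M_{\rm test}\ge M_{\rm train}$. By (A.1) and $b_{\rm test}\ge b$, every diagonal $A$ satisfies
$$\max\big\{\omega Q_{\rm train}(A),\ b_{\rm test}^2P(A)^2\big\}\le Q_{\rm test}(A)\le\|e_A\|_{\rm train}^2+b_{\rm test}^2P(A)^2.\tag{A.7}$$
For $A=A_*$ we have $Q_{\rm train}(A)\ge Q^*_{\rm train}$ and $\|e_A\|^2_{\rm train}\le2F_{\rm train}(A)\le2Q^*_{\rm train}$. Proposition 1(c) and Lemmas A.7 and A.8 now give (4).

For (5), we may assume $S(c_1z)>0$. Let $\mu^2S(c_1z)=c_1^2z^2$. By (2), each $\lambda_j\le b$ contributes at least $\lambda_j/2$ to $Q^*_{\rm train}$. Hence
$$\sum_{\lambda_j<c_1b/2}\frac{\lambda_j^3}{(g_j+\mu)^2}\le\frac{c_1^2b^2}{4\mu^2}\cdot2Q^*_{\rm train}=\frac12S(c_1z).$$
The remaining indices thus carry at least half of $S(c_1z)$. They satisfy $g_j+b^2\le(1+4/c_1^2)g_j$, so
$$S(c_1z)\le2\Big(1+\frac4{c_1^2}\Big)^2\sum_{\lambda_j\ge c_1b/2}\frac{\lambda_j^3}{(g_j+b^2)^2}.$$
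This proves (5). Decreasing $c$ weakens each inequality in the theorem, so one value of $c$ serves for all of them.

If $M_{\rm test}\le M_{\rm train}$, then (A.1) gives $\mathcal R_*\le Q_{\rm test}(A_*)\le\omega Q_{\rm train}(A_*)\le\pi\omega Q^*_{\rm train}$. ∎

**Proof of Proposition 2.** Apply (A.7) and Proposition 1(c) to $\tilde A(M_{\rm train})$. Here $\omega=\Omega(1)$, $\|e_{\tilde A}\|^2_{\rm train}\le Q^*_{\rm train}$ and $P(\tilde A)^2=\sum_j\lambda_j^3/(g_j+b^2)^2$. The last claim follows from (5). ∎

**Proof of Corollary 1.** For $M_{\rm test}\le M_{\rm train}$, use the last statement of Theorem 2. Otherwise use (5) and
$$\frac{b_{\rm test}^2\operatorname{Tr}\Lambda^3}{b^4}\le\|\Lambda\|_2^2\,\frac{\eta_{\rm test}^2}{\eta_{\rm train}^4}\le\frac{\|\Lambda\|_2^2\,(N+M_{\rm train})^4M_{\rm test}^2}{\epsilon^2N^2M_{\rm train}^4}.$$
Assumption 2 turns this into the stated bound. ∎

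**Proof of Corollary 2.** Every index in the sum in (5) has $\lambda_j>b_{\rm test}$. It contributes at most $Cb_{\rm test}^2/\lambda_j$ to that bound. By (2), it contributes at least
$$\frac{\lambda_jb_{\rm test}^2}{\lambda_j^2+b_{\rm test}^2}\ge\frac{b_{\rm test}^2}{2\lambda_j}$$
to $Q^*_{\rm test}$. Also $Q^*_{\rm train}\le Q^*_{\rm test}/\omega$, by (A.7) applied to $\tilde A(M_{\rm test})$. Thus $\mathcal R_*=O(Q^*_{\rm test})=O(\mathrm{OPT}(M_{\rm test}))$. ∎

**Proof of Corollary 3.** For $1\le M\le1/\alpha$ we have $d/2\le T\le d$ and $N<n\le2N$. Hence
$$\alpha M/3\le b_M<\alpha M\le1,\qquad g_j(M)-\lambda_j^2\asymp\alpha\lambda_j.$$
In (2), each eigenvalue $1$ contributes order $\alpha+\alpha^2M^2$, and each eigenvalue $\alpha$ contributes order $\alpha$. So $Q^*_M\asymp d\alpha(1+\alpha M^2)$.

Take $M_0>3/c$. Then $\alpha<cb_{\rm train}$ and $b_{\rm test}<1$, so Corollary 2 gives the first claim. The second follows from Proposition 2 and
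$$\sum_j\frac{\lambda_j^3}{(g_j+b^2)^2}\asymp d+\frac d{\alpha M_{\rm train}^4}.\qquad∎$$

### A.5 Proof of Theorem 3

**(a)** By convexity, $A_*=0$ exactly when $F'(0;B)\ge0$ for all $B$. By (A.3), this means $\eta_M\ge\eta_c$, which is equivalent to $M\ge M_c$. The rest follows from Proposition 1.

**(b)** Condition on $w$ and put $\tau^2=w^\top\Lambda w$. Then $y_1$ is independent of $x_q$, and $|y_1|$ has mean $\sqrt{2/\pi}\,\tau$. Cauchy–Schwarz gives $\mathbb E[|y_q|\rho_B\mid w]\le\tau P(B)$.

For a lower bound, write $\rho_B^2=\sum_k\beta_k^2\gamma_k^2$ with standard Gaussians $\gamma_k$ and $\sum_k\beta_k^2=P(B)^2$. Then $\rho_B\ge\sum_k\beta_k^2|\gamma_k|/P(B)$. Jointly Gaussian standard variables with correlation $t$ satisfy
$$\mathbb E|\gamma\gamma'|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)\ge\tfrac2\pi.$$
Thus $\mathbb E[|y_q|\rho_B\mid w]\ge\frac2\pi\tau P(B)$. Averaging over $w$ gives
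$$(2/\pi)^{3/2}\,TP(B)\le p(B)\le(2/\pi)^{1/2}\,TP(B).\tag{A.8}$$
The bounds on $\eta_c$ follow, since $\max_{B\neq0}\operatorname{Tr}(\Lambda^2B)/P(B)=\sqrt{\operatorname{Tr}\Lambda^3}$.

For $\Lambda=I_d$, averaging $B$ over orthogonal conjugations preserves its trace and does not increase $p$. So $B=I_d$ is a maximizer. The length and direction of $x_q$ are independent, which gives $\mathbb E[|x_{q,1}|\,\|x_q\|_2]=d\sqrt{2/\pi}/\mathbb E\|x_q\|_2$. Hence $p(I_d)=2d^2/(\pi\mathbb E\|x_q\|_2)$, and $\eta_c=d/p(I_d)$ is as stated.

**(c)** Let $B$ attain the maximum defining $\eta_c$. Put $A=A_*(M_{\rm train})$ and $\eta=\eta_{\rm train}$. Insert $r_A\le|y_q|+|f_A|+s\rho_A$ in (A.2) to obtain
$$0\le F'(A;B)\le-(\eta_c-\eta)p(B)+\mathbb E\big[(|f_A|+s\rho_A)(|f_B|+s\rho_B)\big].$$
By Lemma A.1, the last term is at most $(\max_j\sqrt{g_j}+b)^2P(A)P(B)$. With (A.8),
$$P(A)\ge\frac{(2/\pi)^{3/2}\,T(\eta_c-\eta)}{(\max_j\sqrt{g_j}+b)^2}.\tag{A.9}$$

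The hypotheses give $T^3/d^2\le\operatorname{Tr}\Lambda^3\le\|\Lambda\|_2^2T$, so $\operatorname{Tr}\Lambda^3=\Theta(d)$. By (b), $\eta_c=\Theta(d^{-1/2})$. Hence, for large $d$, $M_c=\Theta(N/d)$ and $M_c\le N$.

Since $1\le M_{\rm train}<M_c$, we have $N=\Omega(d)$ and $b\le\eta_c\sqrt T=O(1)$. The denominator in (A.9) is therefore $O(1)$. Also
$$1-\frac\eta{\eta_c}=\frac{N(M_c-M_{\rm train})}{M_c(N+M_{\rm train})}\ge\frac\delta2.$$
Thus $P(A)=\Omega(\delta\sqrt d)$. The claim follows from $\mathcal R_*\ge b_{\rm test}^2P(A)^2/\pi$ and $b_{\rm test}=\Theta(M_{\rm test}/M_c)$. ∎
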